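# A fourth-root iteration bound for a smoothed Newton algorithm applied to contact problems with Tresca friction

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of Newton steps that suffice to solve the dual form of a discrete contact problem with Tresca friction. This is the minimization of a strictly convex quadratic function over a product of half-lines, intervals and discs. Let $\sigma_1\ge\dots\ge\sigma_p>0$ be the eigenvalues of the Hessian $A$, let $\kappa=\sigma_1/\sigma_p$, and let $\chi$ be the largest $j$ with $\sigma_j\ge j\sigma_p$. We construct a globally convergent, smoothed variant of the semi-smooth Newton method that reaches the relative precision $\varepsilon$ in $\sqrt\chi$ steps, up to a power of $\ln(2p\kappa/\varepsilon)$. Since $\sqrt\chi\le\min\{\sqrt p,\sqrt\kappa,(\operatorname{tr}A/\sigma_p)^{1/4}\}$, this contains the interior point bound and the accelerated gradient bound up to logarithms, and it can be polynomially smaller than both. For quasi-uniform meshes with $m$ contact nodes, $\sqrt\chi$ is $O(m^{1/4})$ in 2D and $O(m^{1/6})$ in 3D. Each step inverts one Newton matrix. We assume exact arithmetic and exact evaluation of one- and two-dimensional Gaussian integrals.

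**Keywords** Contact problem · Tresca friction · Semi-smooth Newton method · Smoothing · Preconditioning · Iteration complexity

**Mathematics Subject Classification (2020)** 65K10 · 90C20 · 90C60 · 74M15

## 1 Introduction

Eliminating the displacements from a discrete contact problem with Tresca friction leaves a strictly convex quadratic program in $p$ unknowns with separable constraints. Two kinds of global iteration bounds are known for such programs.

Bounds of the first kind depend on the condition number $\kappa$ of the Hessian $A$. Dostál and Schöberl [8] proved a bound of order $\kappa$ for an active set algorithm. The semi-smooth Newton method (SSNM) converges superlinearly near the solution [9], but its iteration count can grow under mesh refinement [18]. Kučera, Motyčková and Markopoulos [11] globalized an inexact SSNM for 2D problems and obtained the convergence factor $1-\kappa^{-1}$; see [12] for 3D. Their experiments show far fewer iterations than this factor predicts. Accelerated gradient projection needs about $\sqrt\kappa$ iterations [15]; see [19] for an optimal method for general smooth objectives. Domain decomposition [7] lowers $\kappa$ by passing to a different dual problem with equality constraints.

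Bounds of the second kind depend on the dimension. Interior point methods need about $\sqrt p$ Newton steps [16]. For linear programs, Lee and Sidford [13] replaced the number of constraints by the rank of the constraint matrix.

In 2D contact problems the eigenvalues of $A$ decay like $1/j$, so $\kappa$ is of order $p$ and both kinds of bounds give $\sqrt p$. A preconditioner can remove the $j$ largest eigenvalues [3,14], but then each projection becomes a constrained problem of rank $j$. Spending $\sqrt j$ Newton steps on each of $\sqrt{p/j}$ projections gives $\sqrt p$ again.

We prove that these two counts can be added instead of multiplied. Let $C\succ I$ be a preconditioner that reduces the condition number to $\kappa_C$. Up to logarithmic factors, our algorithm needs
$$\sqrt{\kappa_C+\ln\det C}$$
Newton steps in total, including those spent on projections. The choice $C=I+\rho A$ gives $(\operatorname{tr}A/\sigma_p)^{1/4}$ steps. A rational function of $A$ gives $\sqrt\chi$ steps, where
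$$\chi=\max\{j:\ \sigma_j\ge j\sigma_p\}.\tag{1.1}$$
To our knowledge, no earlier bound on the number of Newton steps improves polynomially on $\min\{\sqrt p,\sqrt\kappa\}$ under the sole assumption that $\sigma_j$ decays like $1/j$. One step inverts a matrix $I+(C-I)\bar D$ with $\bar D$ block diagonal. It uses the diagonal blocks of an inverse, so it is comparable to an SSNM step with a direct solver, not to a solve with a single right-hand side.

Several ingredients are known. Smoothing of projections by convolution is due to Chen and Mangasarian [6]. We choose the smoothing widths by the variational Gaussian approximation of statistics. Its optimality conditions, its convexity and the iteration (3.8) can be found in [17], [5] and [10], respectively. The widths play the role of the weights in [13], and the link between annealing and path following was described in [1]. The outer loop is Nesterov's method [15] with a Bregman-type memory term [4], which acts like Hessian-driven damping [2]. The new point is that the energy dissipated by this term pays for all inner Newton steps.

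Section 2 states the problem. Section 3 introduces the smoothed Newton method and proves its local convergence. Section 4 bounds the cost of passing from one subproblem to the next. Section 5 contains the algorithm and the main theorem, and Section 6 derives the spectral bounds and applies them to finite elements.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. The symbol $\preceq$ is the order of symmetric matrices. The vector $Z$ is standard Gaussian in $\mathbb R^p$, and $\mathsf E$ is the expectation. The algorithm itself is deterministic. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Dual contact problems and preconditioners

Consider a contact problem with $m$ contact nodes in $n\in\{2,3\}$ space dimensions. Let the stiffness matrix $K$ be positive definite and let the contact matrix $B$ have full row rank $p=nm$. The dual problem [11,12] is
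$$\lambda^*=\arg\min_{\lambda\in\Lambda}q(\lambda),\qquad q(\lambda)=\tfrac12\lambda^\top A\lambda-b^\top\lambda,\tag{2.1}$$
with $A=BK^{-1}B^\top$. The set $\Lambda$ is a product of half-lines $[0,\infty)$ and of intervals (2D) or discs (3D) centered at zero. We denote the gradient by $r(\lambda)=A\lambda-b$.

Except in Corollary 1, $A$ may be any symmetric positive definite matrix, and $\Lambda$ any product of closed convex sets in $\mathbb R$ or $\mathbb R^2$ that contain zero. A *preconditioner* is a symmetric matrix $C$ such that
$$C=I+W,\qquad W\succ0,\qquad \kappa_C^{-1}C\preceq\alpha A\preceq C\tag{2.2}$$
with known $\alpha>0$ and $\kappa_C\ge1$. We put $d=\ln\det C$. Given $\varepsilon\in(0,1)$, we seek $\lambda\in\Lambda$ with
$$\|\lambda-\lambda^*\|\le\varepsilon\|b\|/\sigma_p.\tag{2.3}$$

We may assume $b\neq0$. By scaling $q$ and $\lambda$, we arrange that $\alpha=1$ and $\|b\|=\sigma_p$. As $0\in\Lambda$, we have $r(\lambda^*)^\top\lambda^*\le0$, so $\|\lambda^*\|\le1$. Intersecting each factor of $\Lambda$ with the unit ball therefore leaves $\lambda^*$ unchanged. From here to the end of Section 5 we use this normalization, so that
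$$\|\lambda\|\le\sqrt p\quad\forall\lambda\in\Lambda,\qquad \kappa_C^{-1}\le\sigma_p=\|b\|\le\|C\|.$$
We set
$$\ell=\ln(8p\,\kappa_C\|C\|/\varepsilon)\ge2,\qquad L=c_0\ell,$$
where $c_0\ge12$ is a sufficiently large absolute constant. Note that $e^{-\ell}I\preceq W^{-1}$ and $\kappa_C+d\le e^\ell/4$.

Let $P$ be the Euclidean projection onto $\Lambda$. It is the gradient of the convex function
$$\psi(w)=\max_{\lambda\in\Lambda}\big(w^\top\lambda-\tfrac12\|\lambda\|^2\big),\qquad 0\le\psi(w)\le\sqrt p\,\|w\|.$$
The Jacobian $P'$ exists almost everywhere. It is symmetric and block diagonal, and $0\preceq P'\preceq I$. Since $P$ is nonexpansive, we have [15, Theorem 2.1.5]
$$\psi(v)\ge\psi(w)+P(w)^\top(v-w)+\tfrac12\|P(v)-P(w)\|^2.\tag{2.4}$$

A projection in the $C$-norm minimizes $\frac12\|\lambda\|_C^2-s^\top\lambda$ over $\Lambda$ for some $s$. The minimizer is $P(w)$, where
$$w+WP(w)=s.\tag{2.5}$$
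The SSNM for this equation uses the matrices $I+WP'(w)$.

## 3 Smoothed Newton method

Fix a parameter $\pi=(s,t)$ with $s\in\mathbb R^p$ and $t>0$. A *state* is a pair $\omega=(w,\Sigma)$ with $w\in\mathbb R^p$ and $\Sigma\succ0$. It determines the random point $S=w+t\Sigma^{1/2}Z$ and
$$\lambda=\mathsf EP(S)\in\Lambda,\qquad D=\mathsf EP'(S),\qquad H=W^{-1}+D.\tag{3.1}$$
These integrals are one- or two-dimensional and involve only the diagonal blocks of $\Sigma$. For an interval constraint, $D_{ii}$ is the probability that $S_i$ lies in the interval. It replaces the 0–1 entry used by the SSNM.

We replace (2.5) by the system
$$w+W\lambda=s,\qquad \Sigma^{-1}=W^{-1}+D.\tag{3.2}$$
It is the optimality condition for
$$F(\pi;\omega)=\mathsf E\psi(S)+\tfrac12\|s-w\|_{W^{-1}}^2+\tfrac{t^2}2\big[\operatorname{tr}(W^{-1}\Sigma)-\ln\det(W^{-1}\Sigma)-p\big]+dt^2.\tag{3.3}$$
All four terms are nonnegative. The last one matters only in Section 4.

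The *chart at* $\omega$ describes every state $\omega'$ uniquely by a vector $a$ and a symmetric matrix $X\succ-I$:
$$w'=w+t\Sigma^{1/2}a,\qquad \Sigma'=\Sigma^{1/2}(I+X)^2\Sigma^{1/2}.$$
We put $\operatorname{dist}(\omega,\omega')^2=\|a\|^2+\|X\|_F^2$. If $\operatorname{dist}(\omega,\omega')\le\frac12$, then $\|(I+X)^{-1}\|\le2$, and hence $\operatorname{dist}(\omega',\omega)\le2\operatorname{dist}(\omega,\omega')$.

In this chart, $F/t^2$ differs by a constant from
$$\varphi(a,X)=\mathsf E\,g\big(a+(I+X)Z\big)-\ln\det(I+X),$$
where $t^2g(z)=\psi(v)+\frac12\|s-v\|_{W^{-1}}^2$ with $v=w+t\Sigma^{1/2}z$. The function $\varphi$ is strictly convex and has compact sublevel sets. Gaussian integration by parts gives its gradient at the origin:
$$\nabla_a\varphi=t^{-1}\Sigma^{1/2}\big(\lambda+W^{-1}(w-s)\big),\qquad \nabla_X\varphi=\Sigma^{1/2}H\Sigma^{1/2}-I.\tag{3.4}$$
The norm of this gradient, denoted by $\delta(\omega)$, will be our stopping criterion.

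It follows that $F(\pi;\cdot)$ has a unique minimizer $\omega(\pi)$, which is characterized by (3.2). We write $V(\pi)$ for the minimum, $\lambda(\pi)$ for the corresponding vector (3.1), and
$$\operatorname{gap}(\omega)=\big(F(\pi;\omega)-V(\pi)\big)/t^2.$$

**Lemma 1** *The minimizer satisfies $\Sigma\preceq W$, $\ 0\le\ln\det(W\Sigma^{-1})\le d$, and*
$$(C\lambda(\pi)-s)^\top(\lambda^*-\lambda(\pi))\ge-dt^2.\tag{3.5}$$

*Proof* By (3.2), $I\preceq W^{1/2}\Sigma^{-1}W^{1/2}\preceq C$. This gives the first two claims. Since $1-1/x\le\ln x$, it also gives
$$\operatorname{tr}(\Sigma D)=\operatorname{tr}(I-\Sigma W^{-1})\le d.$$
We take expectations in $(P(S)-S)^\top(\lambda^*-P(S))\ge0$ and use $\mathsf E(S-w)^\top P(S)=t^2\operatorname{tr}(\Sigma D)$. The result is
$$(\lambda-w)^\top(\lambda^*-\lambda)\ge\mathsf E\|P(S)-\lambda\|^2-t^2\operatorname{tr}(\Sigma D).$$
Finally, $\lambda-w=C\lambda-s$ by (3.2). □

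**Lemma 2** *If $\operatorname{dist}(\omega,\omega')\le1/(12\ell)$, then the matrices (3.1) of the two states satisfy $H/7\preceq H'\preceq7H$.*

*Proof* By symmetry, it suffices to prove $H'\preceq7H$ when the distance is at most $1/(6\ell)$. In the chart at $\omega$, the two random points have the laws $N(0,I)$ and $N(a,(I+X)^2)$. Let $\phi$ be the density of the second law with respect to the first. After a rotation, $(I+X)^2=\operatorname{diag}(1+x_j)$ with $\sum_jx_j^2\le9\|X\|_F^2$, so $\ell|x_j|\le\frac12$. Direct integration gives
$$\mathsf E\phi(Z)^\ell=\prod_j(1+x_j)^{\frac{1-\ell}2}\big(1-(\ell-1)x_j\big)^{-\frac12}\exp\frac{\ell(\ell-1)a_j^2}{2(1-(\ell-1)x_j)}.$$
We have $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. Thus the logarithm of the product is at most $\ell^2\sum_j(x_j^2/2+a_j^2)\le1/8$.

For a unit vector $v$, the function $v^\top P'v$ takes values in $[0,1]$. The Hölder inequality therefore yields
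$$v^\top D'v\le2(v^\top Dv)^{1-1/\ell}\le2e\,(v^\top Dv+e^{-\ell}).$$
Hence $D'\preceq2eH$ and $H'\preceq(1+2e)H$. □

We call a state *balanced* if $\Sigma^{-1}/8\preceq H\preceq8\Sigma^{-1}$. By (3.4), this holds when $\delta(\omega)\le\frac12$. By Lemma 2, it also holds when $\operatorname{dist}(\omega(\pi),\omega)\le1/L$. The next lemma is where the estimates use the separability of $\Lambda$.

**Lemma 3** *In the chart at a balanced state, the Hessian of $\varphi$ has all its eigenvalues in $[1/L,L]$ throughout the ball of radius $1/L$ about the origin.*

*Proof* Fix a point of the ball, with associated $S'$, $D'$ and $H'$. By Lemma 2,
$$I/56\preceq\Sigma^{1/2}H'\Sigma^{1/2}\preceq56I.\tag{3.6}$$
For a random vector $v$, put $\mathcal H(v)=\mathsf E\,v^\top\Sigma^{1/2}(W^{-1}+P'(S'))\Sigma^{1/2}v$. The second derivative of $\varphi$ in the direction $(\dot a,\dot X)$ is
$$\varphi''=\mathcal H(\dot a+\dot XZ)+\operatorname{tr}\big[((I+X)^{-1}\dot X)^2\big].$$
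The trace lies between $\frac12\|\dot X\|_F^2$ and $2\|\dot X\|_F^2$. We claim that
$$\mathcal H(\dot XZ)\le56(2\ell+1)\|\dot X\|_F^2.\tag{3.7}$$

Put $N=\Sigma^{1/2}\dot X$, and let $N_i$ consist of the rows that belong to the $i$th factor of $\Lambda$. The matrix $Y=N_i^\top P_i'(S_i')N_i\succeq0$ depends only on $\Pi Z$, where $\Pi$ is an orthogonal projector of rank at most two. The vector $(I-\Pi)Z$ is centered and independent of $\Pi Z$. Moreover, $\operatorname{tr}Y\le\|N_i\|_F^2$ and $\mathsf E(\|\Pi Z\|^2-2\ell)_+\le2e^{-\ell}$. Therefore
$$\mathsf EZ^\top YZ\le\mathsf E(1+\|\Pi Z\|^2)\operatorname{tr}Y\le(2\ell+1)\,\mathsf E\operatorname{tr}Y+2e^{-\ell}\|N_i\|_F^2.$$
Summing over $i$ and using $e^{-\ell}I\preceq W^{-1}$, we obtain
$$\mathcal H(\dot XZ)\le3\operatorname{tr}(N^\top W^{-1}N)+(2\ell+1)\operatorname{tr}(N^\top D'N).$$
Now (3.7) follows from (3.6).

The bounds (3.6) and (3.7) give $\varphi''\le O(\ell)(\|\dot a\|^2+\|\dot X\|_F^2)$. In the other direction, $\|\dot X\|_F^2\le2\varphi''$ and
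$$\|\dot a\|^2/56\le\mathcal H(\dot a)\le2\mathcal H(\dot a+\dot XZ)+2\mathcal H(\dot XZ)\le O(\ell)\,\varphi''.$$
The lemma follows for $c_0$ large enough. □

The algorithm stores $\Sigma$ through a block diagonal matrix $0\preceq\bar D\preceq I$, namely
$$\Sigma=(W^{-1}+\bar D)^{-1}=(I+W\bar D)^{-1}W.$$
With $\gamma=1/(3L)$, one *Newton step* is
$$w^+=w-\gamma(I+W\bar D)^{-1}(w+W\lambda-s),\qquad \bar D^+=\bar D+\gamma(D-\bar D).\tag{3.8}$$

**Algorithm SNM** (Smoothed Newton method)

Given $\pi$ and $(w,\bar D)$.

(*Step 1*) Invert $I+W\bar D$ and compute $\Sigma$, $\lambda$, $D$ and $\delta$.

(*Step 2*) If $\delta\le e^{-4L}$, return $(w,\bar D)$ as *accepted*.

(*Step 3*) If $\lceil72L^3\rceil$ steps have been made, report failure. Otherwise apply (3.8) and go to *Step 1*.

**Theorem 1** *Let $\omega$ be a state, and write $\operatorname{dist}=\operatorname{dist}(\omega(\pi),\omega)$.*

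*(i) If $\delta\le1/(4L^2)$, then $\operatorname{gap}\le L\delta^2/2$.*

*(ii) If $\operatorname{gap}\le1/(4L^3)$, then $\operatorname{dist}^2\le2L\operatorname{gap}$ and $\delta^2\le2L\operatorname{gap}$.*

*(iii) Algorithm SNM succeeds if its initial state has $\operatorname{gap}\le1/(32L^5)$. This holds whenever $\operatorname{dist}\le1/(4L^3)$.*

*(iv) Every accepted state satisfies $\operatorname{dist}\le Le^{-4L}$ and $\|\lambda-\lambda(\pi)\|\le t\|W\|^{1/2}Le^{-4L}$.*

*Proof* (i) The state is balanced. In its chart, Lemma 3 gives
$$\varphi(v)\ge\varphi(0)-\delta\|v\|+\|v\|^2/(2L)\quad\text{for }\|v\|\le1/L.$$
The right-hand side exceeds $\varphi(0)$ on the boundary of this ball. By convexity the minimizer lies inside, and minimizing the right-hand side proves (i).

(ii) In the chart at $\omega(\pi)$, Lemma 3 and convexity give $\operatorname{gap}\ge\min\{\operatorname{dist},1/L\}^2/(2L)$. This proves the first bound and shows that $\omega$ is balanced. In the chart at $\omega$, a step of length $\min\{\delta,1\}/L$ against the gradient lowers $\varphi$ by at least $\min\{\delta,1\}^2/(2L)$. This decrease cannot exceed the gap, which proves the second bound.

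(iii) By (ii), $\delta\le1/(4L^2)$. By (3.4), the step (3.8) has the coordinates
$$a=-\gamma\nabla_a\varphi,\qquad X=(I+\gamma\nabla_X\varphi)^{-1/2}-I$$
in the chart at $\omega$. For $0<|x|\le\frac12$, the quotient $(1-(1+x)^{-1/2})/x$ lies in $[\frac13,1]$. So the step has length at most $\gamma\delta$, and its inner product with the gradient is at most $-\gamma\delta^2/3$. By Lemma 3 and (i), the gap decreases by at least
$$\gamma\delta^2/3-L\gamma^2\delta^2/2=\delta^2/(18L)\ge\operatorname{gap}/(9L^2).$$
After $\lceil72L^3\rceil$ steps it has been multiplied by at most $e^{-8L}$, and (ii) gives $\delta\le e^{-4L}$. The last assertion follows from $\operatorname{gap}\le L\operatorname{dist}^2/2$, which holds for $\operatorname{dist}\le1/L$.

(iv) The first bound follows from (i) and (ii). Let $(a,X)$ be the coordinates of $\omega$ in the chart at $\omega(\pi)$. Since $P$ is nonexpansive, Lemma 1 gives
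$$\|\lambda-\lambda(\pi)\|\le t\|W\|^{1/2}\,\mathsf E\|a+XZ\|\le t\|W\|^{1/2}\operatorname{dist}.\qquad\square$$

## 4 Continuation between subproblems

We now estimate the cost of passing from $\pi=(s,t)$ to $\pi'=(s',t')$. Let $(w,\Sigma)$ and $(w',\Sigma')$ be the two minimizers, and write $\lambda=\lambda(\pi)$, $\lambda'=\lambda(\pi')$. Define
$$\hat d(\pi)=2d+\ln\det(W\Sigma^{-1})\in[2d,3d],\qquad G(\pi)=\big(\lambda(\pi),\,t\,\hat d(\pi)\big),$$
$$Q(\pi,\pi')=(\pi'-\pi)^\top\big(G(\pi')-G(\pi)\big)-\|\lambda'-\lambda\|_C^2.\tag{4.1}$$
The subtracted term is essential. It allows $Q$ to be small for a long move, provided that the solution responds almost as it would without constraints.

**Lemma 4** *(i) Let $\mu_j$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Then*
$$Q(\pi,\pi')\ge\tfrac18\min\{t,t'\}^2\sum_j\ln^2\mu_j\ge0.$$

*(ii) Let $\bar\pi=(\pi+\pi')/2$. There is a state $\bar\omega$ with first component $(w+w')/2$ such that*
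$$F(\bar\pi;\bar\omega)-V(\bar\pi)\le Q(\pi,\pi')/4.$$

*(iii) Let $\pi_\tau=\pi+\tau(\pi'-\pi)$. For $0\le\tau<\tau'\le1$,*
$$Q(\pi_\tau,\pi_{\tau'})\le(\tau'-\tau)\,Q(\pi,\pi').$$

*Proof* In terms of any matrix $R$ with $RR^\top=t^2\Sigma$, we have $F=F_1+F_2$, where
$$F_1=\mathsf E\psi(w+RZ)+\tfrac12\|s-w\|_{W^{-1}}^2,$$
$$F_2=\tfrac12\|W^{-1/2}R\|_F^2-t^2\ln|\det(W^{-1/2}R/t)|+(d-p/2)t^2.$$
At a minimizer, the partial derivatives of $F_1+F_2$ with respect to $w$ and $R$ vanish. Those with respect to $(s,t)$ equal $G(\pi)$.

By simultaneous diagonalization, choose $U$ with $\Sigma=UU^\top$ and $\Sigma'=U\operatorname{diag}(\mu_j)U^\top$. Put $R=tU$ and $R'=t'U\operatorname{diag}(\sqrt{\mu_j})$. Consider $F_1$ and $F_2$ on the segment from $(s,t,w,R)$ to $(s',t',w',R')$, parametrized by $\tau\in[0,1]$. Dots denote derivatives in $\tau$.

We first show that $F_2$ is convex on this segment. The columns of $W^{-1/2}R/t$ keep their directions along it. Their lengths $u_j(\tau)$ lie between $u_j(0)$ and $u_j(1)=\sqrt{\mu_j}\,u_j(0)$, and both end values are at most one by Lemma 1. With $k(u)=\frac12(u^2-1)-\ln u\ge0$, we have
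$$F_2=t^2\sum_jk(u_j)+(d+\nu)t^2.$$
Here $e^{-\nu}$ is the absolute determinant of the matrix of normalized columns. So $\nu$ is constant, and $\nu\ge0$ by Hadamard's inequality. At either end, Lemma 1 gives
$$\sum_jk(u_j)\le\nu-\sum_j\ln u_j\le d/2.$$
As $k$ is monotone on $(0,1]$, it follows that $\sum_jk(u_j)\le d$ on the whole segment.

For $0<u\le1$ we have $k'(u)^2\le2k(u)k''(u)$. Indeed, with $u=e^{-y}$ this inequality reads $\tanh y\le y$. Since $t$ and $tu_j$ are affine in $\tau$,
$$\frac{\mathrm d^2}{\mathrm d\tau^2}\big(t^2k(u_j)\big)=t^2k''\dot u_j^2+2tk'\dot u_j\dot t+2k\dot t^2\ge\tfrac12t^2k''\dot u_j^2-2k\dot t^2.$$
Using $k''(u)\ge u^{-2}$, we obtain
$$\ddot F_2\ge\tfrac12t^2\sum_j(\dot u_j/u_j)^2\ge0.\tag{4.2}$$

Next, (2.4), Jensen's inequality, and the relations $s-w=W\lambda$ and $s'-w'=W\lambda'$ give
$$F_1(1)\ge F_1(0)+\dot F_1(0)+\tfrac12\|\lambda'-\lambda\|_C^2.\tag{4.3}$$
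Adding the same inequality with the ends exchanged, we get $\dot F_1(1)-\dot F_1(0)\ge\|\lambda'-\lambda\|_C^2$. Hence $Q\ge\dot F_2(1)-\dot F_2(0)$. Statement (i) follows from (4.2) and the Cauchy–Schwarz inequality.

The inequalities (4.2) and (4.3) also show that, for any two parameters,
$$V(\pi')\ge V(\pi)+G(\pi)^\top(\pi'-\pi)+\tfrac12\|\lambda'-\lambda\|_C^2.$$
Apply this from $\pi$ to $\bar\pi$ and from $\pi'$ to $\bar\pi$, and take the average:
$$V(\bar\pi)\ge\tfrac12\big(V(\pi)+V(\pi')\big)-\tfrac14(\pi'-\pi)^\top\big(G(\pi')-G(\pi)\big)+\tfrac18\|\lambda'-\lambda\|_C^2.$$
Let $\bar\omega$ be the state at $\tau=\frac12$. Using (2.4) from the midpoint to both ends, together with the convexity of $F_2$, we get
$$F(\bar\pi;\bar\omega)\le\tfrac12\big(V(\pi)+V(\pi')\big)-\tfrac18\|\lambda'-\lambda\|_C^2.$$
Subtraction proves (ii).

For (iii), split $[0,1]$ at $\tau$ and $\tau'$ into pieces of lengths $h_i>0$. Let $Q_i$ and $v_i$ be the corresponding values of $Q$ and increments of $\lambda$. Then
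$$\sum_i\frac{Q_i}{h_i}=(\pi'-\pi)^\top\big(G(\pi')-G(\pi)\big)-\sum_i\frac{\|v_i\|_C^2}{h_i}\le Q(\pi,\pi').$$
Every $Q_i$ is nonnegative by (i), which proves (iii). □

Statement (ii) says that $w$ is nearly affine along a segment on which $Q$ is small. We therefore predict it by linear extrapolation.

**Algorithm CSNM** (Continuation with the SNM)

Given $\pi$, $\pi'$ and an accepted state $(\tilde w_0,\bar D_0)$ for $\pi$. Set $J=1$.

(*Step 1*) Form the $2J$ nodes $\ 2^{-J}/J,\ 2^{1-J}/J,\dots,1/J,\ 2/J,\ 3/J,\dots,1$.

(*Step 2*) For each node $\tau$ in increasing order, compute $(\tilde w_\tau,\bar D_\tau)$ by Algorithm SNM for $\pi_\tau$. At the first node, start from $(\tilde w_0+\tau(s'-s),\bar D_0)$. At any other node, start from $(2\tilde w_{\tau_1}-\tilde w_{\tau_2},\bar D_{\tau_1})$, where $\tau_1$ is the preceding node and $\tau_2=2\tau_1-\tau$.

(*Step 3*) If some call fails, double $J$ and go to *Step 1*. Otherwise return $(\tilde w_1,\bar D_1)$.

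In *Step 2*, the number $\tau_2$ is zero or an earlier node, and $\tau-\tau_2\le2/J$.

**Theorem 2** *Let $t/2\le t'\le t$ and $\|s'-s\|\le e^{3L}t^2$. Then Algorithm CSNM returns an accepted state for $\pi'$ after*
$$O\big(L^{10}(1+Q(\pi,\pi')/t^2)\big)$$
*Newton steps.*

*Proof* Put $Q=Q(\pi,\pi')$ and $\zeta=Q/(Jt^2)$. Each call of Algorithm SNM takes $O(L^3)$ steps, and $J$ doubles. So it suffices to show that no call fails once $J\ge c_1L^7(1+Q/t^2)$, for a large absolute constant $c_1$. By Theorem 1(iii), we only need each initial state to be within distance $1/(4L^3)$ of $\omega(\pi_\tau)=(w_\tau,\Sigma_\tau)$.

We measure differences of states in the norms
$$|(v,Y)|_\tau^2=t^{-2}\|v\|_{\Sigma_\tau^{-1}}^2+\|\Sigma_\tau^{-1/2}Y\Sigma_\tau^{-1/2}\|_F^2.$$
In the chart at $\omega(\pi_\tau)$, the matrix in the last term is $2X+X^2$. Thus $|\omega-\omega(\pi_\tau)|_\tau$ and $\operatorname{dist}(\omega(\pi_\tau),\omega)$ agree up to absolute factors whenever one of them is at most $\frac12$.

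Consider a node other than the first. By Lemma 4(i) and (iii), the matrices $\Sigma_{\tau_2}$, $\Sigma_{\tau_1}$ and $\Sigma_\tau$ differ by $O(\sqrt\zeta)$ in these norms. In particular, the three norms are equivalent up to absolute factors. By Lemma 4(ii) and (iii), some state with first component $(w_{\tau_2}+w_\tau)/2$ has gap $O(\zeta)$ for the parameter $\pi_{\tau_1}$. Theorem 1(ii) then gives
$$|(2w_{\tau_1}-w_{\tau_2}-w_\tau,\,0)|_{\tau_1}=O(\sqrt{L\zeta}).$$
The accepted states at $\tau_1$ and $\tau_2$ have errors $O(Le^{-4L})$ by Theorem 1(iv). Hence the initial state is at distance $O(\sqrt{L\zeta}+Le^{-4L})$. Since $\zeta\le1/(c_1L^7)$, this is at most $1/(4L^3)$ for large $c_0$ and $c_1$.

At the first node, the matrix component is treated in the same way. Put $v=\lambda(\pi_\tau)-\lambda(\pi)$. By (3.2),
$$w_0+\tau(s'-s)-w_\tau=Wv,\qquad \|Wv\|_{\Sigma_\tau^{-1}}^2\le v^\top(W+W^2)v\le\|C\|\,\|v\|_C^2.$$
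From $Q(\pi,\pi_\tau)\ge0$ we get $\|v\|_C^2\le\tau(2\sqrt p\,\|s'-s\|+3dt^2)$. Therefore $|(Wv,0)|_\tau^2=O(2^{-J}e^{4L})$, which is small enough because $J\ge c_1L^7$. □

## 5 Globally convergent accelerated algorithm

The outer loop is an accelerated gradient method in the $C$-norm. It decreases $t$ geometrically and carries most of the previous constraint reaction $C\lambda-s$ over to the next subproblem. We set
$$\eta=\frac1{2\sqrt{\kappa_C+d}},\qquad \beta=1-\eta.$$
Then $e^{-\ell/2}\le\eta\le\frac12$, $\ \eta^2d\le\frac14$, and $\eta^2C\preceq A\preceq C$.

**Algorithm ASNM** (Accelerated SNM)

Set $s^0=0$, $t_0=e^L$ and $k=0$. Run Algorithm SNM for $\pi^0=(s^0,t_0)$ from $(w,\bar D)=(0,0)$. Let $\tilde\lambda^0=\tilde\lambda^{-1}$ be the vector (3.1) of the accepted state.

(*Step 1*) If $t_k\le e^{-L}$, return $\tilde\lambda^k$.

(*Step 2*) Compute
$$\tilde y^k=\frac{2\tilde\lambda^k-\beta\tilde\lambda^{k-1}}{1+\eta},\qquad s^{k+1}=C\tilde y^k-r(\tilde y^k)-\beta(C\tilde\lambda^k-s^k),\qquad t_{k+1}=\Big(1-\frac\eta4\Big)t_k.$$

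(*Step 3*) Run Algorithm CSNM from $\pi^k$ to $\pi^{k+1}=(s^{k+1},t_{k+1})$. Let $\tilde\lambda^{k+1}$ be the vector (3.1) of the accepted state. Set $k=k+1$ and go to *Step 1*.

The algorithm is well defined. Its initial state is $(0,W)$, so (3.3) gives
$$\operatorname{gap}\le t_0^{-2}\,\mathsf E\psi(t_0W^{1/2}Z)\le p\|W\|^{1/2}/t_0\le e^{\ell-L},$$
and the first call succeeds by Theorem 1(iii). Moreover, $\|s^{k+1}\|\le\beta\|s^k\|+5\sqrt p\,\|C\|$, so $\|s^k\|\le e^{2\ell}$. The assumptions of Theorem 2 therefore hold in every iteration. The algorithm stops at an index $k_*\le1+8L/\eta$.

For the analysis we use the exact solutions of the subproblems. Put
$$\lambda^k=\lambda(\pi^k),\qquad \lambda^{-1}=\lambda^0,\qquad d_k=\hat d(\pi^k),\qquad Q_k=Q(\pi^k,\pi^{k+1}).$$
By Theorem 1(iv),
$$\|\tilde\lambda^k-\lambda^k\|\le Le^{\ell-3L}.\tag{5.1}$$
The next lemma bounds the error and the total inner work at the same time.

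**Lemma 5** *For $0\le k\le k_*$,*
$$\frac{q(\lambda^k)-q(\lambda^*)}{t_k^2}+\sum_{j<k}\frac{Q_j}{t_j^2}\le3k+1+\frac1\eta.\tag{5.2}$$

*Proof* Define
$$\theta^k=C\lambda^k-s^k,\qquad z^k=\lambda^k-\beta\lambda^{k-1}-\eta\lambda^*,\qquad E_k=q(\lambda^k)-q(\lambda^*)+\tfrac12\|z^k\|_C^2.$$
Fix $k<k_*$, and put $y=(2\lambda^k-\beta\lambda^{k-1})/(1+\eta)$ and $v=C(\lambda^{k+1}-y)+r(y)$. Since $\eta^2C\preceq A\preceq C$, every $u$ satisfies
$$q(\lambda^{k+1})\le q(u)+r(y)^\top(\lambda^{k+1}-u)+\tfrac12\|\lambda^{k+1}-y\|_C^2-\tfrac{\eta^2}2\|u-y\|_C^2.$$
We combine $u=\lambda^k$ and $u=\lambda^*$ with the weights $\beta$ and $\eta$. With $\bar u=\beta\lambda^k+\eta\lambda^*$, this gives
$$E_{k+1}\le\beta\big(q(\lambda^k)-q(\lambda^*)\big)+v^\top z^{k+1}+\tfrac12\|y-\bar u\|_C^2-\tfrac{\eta^3}2\|y-\lambda^*\|_C^2.$$
The definition of $y$ is equivalent to $y-\bar u=\beta z^k+\eta\cdot\eta(y-\lambda^*)$. By the convexity of the squared norm,
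$$E_{k+1}\le\beta E_k+v^\top z^{k+1}.\tag{5.3}$$

By *Step 2*,
$$\theta^{k+1}-\beta\theta^k=v+(C-A)(y-\tilde y^k)+\beta C(\tilde\lambda^k-\lambda^k).$$
We have $\|z^{k+1}\|\le2\sqrt p$. By (5.1), replacing $v$ by $\theta^{k+1}-\beta\theta^k$ in (5.3) causes an error of at most $Le^{2\ell-3L}\le e^{-2L}\le t_k^2$.

Since $z^{k+1}=(\lambda^{k+1}-\lambda^*)-\beta(\lambda^k-\lambda^*)$, we have the identity
$$\begin{aligned}(\theta^{k+1}-\beta\theta^k)^\top z^{k+1}={}&\beta(\theta^{k+1}-\theta^k)^\top(\lambda^{k+1}-\lambda^k)\\&+\eta(\theta^{k+1})^\top(\lambda^{k+1}-\lambda^*)-\beta\eta(\theta^k)^\top(\lambda^k-\lambda^*).\end{aligned}$$
By (4.1),
$$(\theta^{k+1}-\theta^k)^\top(\lambda^{k+1}-\lambda^k)=-Q_k+\tfrac\eta4t_k^2\big(d_k-(1-\tfrac\eta4)d_{k+1}\big).$$
So the energy $\mathcal E_k=E_k+\eta(\theta^k)^\top(\lambda^*-\lambda^k)$ satisfies
$$\mathcal E_{k+1}+\beta Q_k\le\beta\mathcal E_k+t_k^2\Big(\tfrac{\beta\eta}4(d_k-d_{k+1})+\tfrac3{16}\eta^2d+1\Big).\tag{5.4}$$

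Put $a_k=\mathcal E_k/t_k^2+\eta d$. By (3.5), $a_k\ge E_k/t_k^2\ge0$. We divide (5.4) by $\beta t_k^2$ and use $\frac12\le\beta\le(1-\eta/4)^2\le\beta+\eta$ and $\eta^2d\le\frac14$. This yields
$$a_{k+1}+Q_k/t_k^2\le a_k+\tfrac\eta4(d_k-d_{k+1})+3.$$
Finally, $\mathcal E_0=O(p\|C\|)\le t_0^2$, so $a_0\le1+\eta d$, and $d_0-d_k\le d$. Summation proves (5.2), because $\frac54\eta d\le1/\eta$. □

**Theorem 3** *Let $A$ be symmetric positive definite, and let $\Lambda$ be a product of closed convex sets in $\mathbb R$ or $\mathbb R^2$ containing zero. Let $C$ satisfy (2.2). Assume that Algorithm ASNM, including the integrals (3.1), is carried out exactly. Then:*

*(i) in the normalized variables, the R-linear estimate*
$$q(\lambda^k)-q(\lambda^*)\le(3k+1+\eta^{-1})\,t_0^2\,(1-\eta/4)^{2k}$$
*holds for $k\le k_*$, and the computed iterates satisfy (5.1);*

*(ii) the returned vector belongs to $\Lambda$ and satisfies (2.3);*

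*(iii) the total number of Newton steps is*
$$O\Big(\sqrt{\kappa_C+\ln\det C}\ \ln^{11}\frac{8p\,\kappa_C\|C\|}{\varepsilon}\Big).$$

*Proof* Statement (i) is contained in Lemma 5. For $\lambda\in\Lambda$ we have $\|\lambda-\lambda^*\|^2\le2\kappa_C(q(\lambda)-q(\lambda^*))$. Hence
$$\|\lambda^{k_*}-\lambda^*\|^2=O(Le^{2\ell-2L}).$$
Together with (5.1), this gives $\|\tilde\lambda^{k_*}-\lambda^*\|\le e^{-\ell}\le\varepsilon$ for large $c_0$. Feasibility follows from (3.1), so (ii) holds.

By Theorem 2 and Lemma 5, the number of Newton steps is
$$O\Big(L^{10}\sum_{k<k_*}(1+Q_k/t_k^2)\Big)=O\big(L^{10}(k_*+1/\eta)\big)=O(L^{11}/\eta).$$
This proves (iii). □

*Remark 1* Because of the memory term in *Step 2*, the smoothing error $dt^2$ from (3.5) enters the energy with the factor $\eta$. This permits a smoothing wide enough for $Q_k/t_k^2$ to be bounded on average. A single outer iteration may still be expensive.

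*Remark 2* For dense matrices, a Newton step takes $O(p^3)$ operations besides the integrals (3.1). For interval constraints, these integrals are given by the normal density and distribution function. If $W$ is diagonal plus a matrix of rank $j\ge1$, the Woodbury formula reduces the cost to $O(pj^2)$.

## 6 Choice of the preconditioner

We return to the unscaled problem (2.1) and write $\ell_0=\ln(8p\kappa/\varepsilon)$.

**Theorem 4** *Let $A$ and $\Lambda$ be as in Theorem 3, and assume exact computations.*

*(i) Let $W=\rho A$ with $\rho=(\sigma_p\operatorname{tr}A)^{-1/2}$, so that the Newton matrices are $I+\rho A\bar D$. Then Algorithm ASNM attains (2.3) in*
$$O\big((\operatorname{tr}A/\sigma_p)^{1/4}\,\ell_0^{11}\big)$$
*Newton steps.*

*(ii) Let $\chi$ be given by (1.1), and let*
$$W=\rho A\big(I-(I+\rho A)^{-1}\big)^i,\qquad \rho=\frac1{(\chi+1)\sigma_p},\qquad i=\lceil\log_22p\rceil.$$
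*Then Algorithm ASNM attains (2.3) in $O(\sqrt\chi\,\ell_0^{12})$ Newton steps. Moreover,*
$$\chi\le\min\big\{p,\ \kappa,\ (\operatorname{tr}A/\sigma_p)^{1/2}\big\}.$$

*Proof* In case (i), (2.2) holds with $\alpha=\rho$ and $\kappa_C=1+(\operatorname{tr}A/\sigma_p)^{1/2}$. Also $d\le\rho\operatorname{tr}A=(\operatorname{tr}A/\sigma_p)^{1/2}$.

In case (ii), put $x=\rho\sigma_j\ge1/(\chi+1)$. The corresponding eigenvalue of $W$ is $x'=x(x/(1+x))^i$. Bernoulli's inequality gives $x-i\le x'\le x$, so
$$x/i\le1+x'\le(\chi+2)x.$$
Thus (2.2) holds with $\alpha=\rho/i$ and $\kappa_C=i(\chi+2)$. For $j>\chi$ we have $x<1$, and hence $x'\le2^{-i}\le1/p$. Therefore $d\le\chi\ln(1+\kappa)+1$.

In both cases $\|C\|\le1+\kappa$ and $\ell=O(\ell_0)$, so Theorem 3 gives the stated counts. The bounds on $\chi$ follow from $\sigma_1\ge\chi\sigma_p$ and $\operatorname{tr}A\ge\chi\sigma_\chi\ge\chi^2\sigma_p$. □

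We now apply this to finite elements. Let $\Omega\subset\mathbb R^n$ be the disjoint union of the elastic bodies, each a bounded Lipschitz domain. Let $h$ be the mesh size, and let $u_h$ be the finite element function with coefficient vector $u$. Assume that, with $c>0$ independent of $h$,
$$\begin{gathered}c\|u_h\|_{H^1(\Omega)}^2\le u^\top Ku\le c^{-1}h^{n-2}\|u\|^2,\qquad m\ge ch^{1-n},\\ \|Bu\|^2\le c^{-1}h^{1-n}\|u_h\|_{L^2(\partial\Omega)}^2,\qquad BB^\top\succeq cI.\end{gathered}\tag{6.1}$$
These are the standard estimates for linear elements on quasi-uniform meshes with node-to-node contact, when every body is clamped on a part of its boundary.

**Corollary 1** *Under (6.1), Algorithm ASNM with the preconditioner of Theorem 4(ii) attains (2.3) in*
$$O\big(m^{1/(2n)}\ln^{12}(2m/\varepsilon)\big)$$
*Newton steps. For $n=2$, the same bound holds with the preconditioner of Theorem 4(i). The constant depends only on $\Omega$ and $c$, not on the loads, the initial gap or the slip bound.*

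*Proof* In this proof, constants may depend on $\Omega$ and $c$. For each $j\ge1$ there is a subspace of $H^1(\Omega)^n$ of codimension less than $j$ on which
$$\|v\|_{L^2(\partial\Omega)}^2\le O\big(j^{-1/(n-1)}\big)\|v\|_{H^1(\Omega)}^2.$$
For bounded $j$ this is the trace theorem. For large $j$, divide $\partial\Omega$ into fewer than $j/n$ patches of diameter $O(j^{-1/(n-1)})$ and measure of order $1/j$, and require zero mean on each patch. The estimate then follows from the Poincaré inequality in $H^{1/2}$ on the patches and the trace theorem.

The eigenvalues of $A$ are the nonzero eigenvalues of $K^{-1}B^\top B$. The min-max principle and (6.1) give $\sigma_j=O(h^{1-n}j^{-1/(n-1)})$. Also, $A\succeq BB^\top/\|K\|$ gives $\sigma_p\ge c^2h^{2-n}$. Hence
$$\sigma_j/\sigma_p=O\big((m/j)^{1/(n-1)}\big).$$
It follows that $\kappa=O(m)$ and $\chi=O(m^{1/n})$. For $n=2$ it also follows that $\operatorname{tr}A/\sigma_p=O(m\ln2m)$. Theorem 4 completes the proof. □

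Table 1 compares the resulting bounds. The iterations in its first two rows can be much cheaper than those in the last two.

**Table 1** Iteration bounds for (2.1) under (6.1), without logarithmic factors

| Method | General bound | 2D | 3D |
|---|---|---|---|
| Globalized inexact SSNM [11,12] | $\kappa$ | $m$ | $m^{1/2}$ |
| Accelerated gradient projection [15] | $\sqrt\kappa$ | $m^{1/2}$ | $m^{1/4}$ |
| Interior point methods [16] | $\sqrt p$ | $m^{1/2}$ | $m^{1/2}$ |
| Algorithm ASNM | $\sqrt\chi$ | $m^{1/4}$ | $m^{1/6}$ |

## 7 Conclusions and comments

A non-diagonal preconditioner destroys the separability of the projection. Theorem 3 shows that, up to logarithms, the price in Newton steps is at most an additive term $\sqrt{\ln\det C}$. As a result, the iteration count for (2.1) is bounded in terms of the spectral index $\chi$, which for contact problems is polynomially smaller than both the dimension and the usual bound on the condition number. The proof needs neither strict complementarity nor a sign pattern of $A$, and it treats 2D and 3D friction alike.

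The result is a bound on iterations, not on computing time. The power of the logarithm is large and has not been optimized, and we report no experiments. We do not prove that $\sqrt\chi$ is optimal. The analysis does not cover the unmodified SSNM or the Coulomb friction law. It remains open whether the bound survives when the diagonal blocks of $\Sigma$ are only estimated from a few inexact solves.
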